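# Coding Theorems for Regularly Punctured Repeat-Accumulate-Accumulate Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Punctured repeat multiple accumulate codes with uniform random interleavers are compared with random linear codes. It is first shown that, for any fixed repetition factor and number of accumulators, random puncturing leaves exponentially large lists at a radius strictly below the list decoding capacity. Then two accumulators followed by an evenly spaced puncturing pattern are considered, with a fixed repetition factor exceeding a large constant that depends only on the rate. For every fixed list size, the normalized list decoding radius of this one ensemble is proved to have exactly the same limit as that of a random linear code. The same is true of each normalized generalized Hamming weight. In addition, the distribution functions of the unnormalized minimum distance in the two ensembles differ by $o(1)$. The encoder has linear size, with a constant that does not depend on the list size.

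**Index terms:** Multiple serial concatenation, puncturing, joint weight spectrum, list decoding, Gilbert-Varshamov bound.

## I. Introduction

Repeat-accumulate codes [1] and their extensions with several accumulators [2] are among the simplest codes with linear-size encoders. Kliewer, Zigangirov, Koller, and Costello [3] bounded the minimum distance growth rates of repeat multiple accumulate (RMA) codes. They found that random puncturing moves repeat-accumulate-accumulate (RAA) codes very close to the Gilbert-Varshamov bound (GVB), and they attributed this to the randomness of the pattern. This explanation raises a question. Does a random pattern really make the code behave like a random code, and could a deterministic pattern do better?

Several ensembles are known to imitate random linear codes in some respects. The distance of RMA codes approaches the GVB as the number of accumulators grows [2], [4]. Sparse graph codes with hidden variables can meet the GVB [5], [6], and so can codes with linear-size encoders [7].

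List decoding is a finer test, since it involves many codewords at once. Mosheiff et al. [8] characterized the configurations of codewords that occur in a random linear code and transferred its list decoding guarantees to LDPC codes. Similar guarantees hold for random puncturings of low-bias codes [9] and, closest to the present work, for the linear-size encoders of Brehm, Ishai, and Resch [10]. In these results the check degree, the mother code, or the circuit is chosen after the list size has been fixed. The list decodability of RMA codes is posed as a problem in [11].

We show that random puncturing of a fixed RMA ensemble always fails this test. Our main result is that regular puncturing passes it exactly, for all list sizes, with two accumulators. For rate $R$ we need a repetition factor of at least a large constant times $R^{-2}\ln(2/R)$, so an encoder of length $n$ can be built from $O(nR^{-1}\ln(2/R))$ XOR gates. Under this assumption we prove the following.

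- For each fixed list size, the normalized list decoding radius has the same limit as for a random linear code. So does each normalized generalized Hamming weight.
- At any fixed radius $\rho<1/2$ with gap to capacity $\epsilon=1-R-h_2(\rho)>0$, almost all codes have lists of size at most $\lfloor h_2(\rho)/\epsilon\rfloor+1$. Here $h_2$ is the binary entropy in bits.
- The minimum distance has the same asymptotic distribution as that of a random linear code.

The results are combinatorial, and no decoding algorithm is given.

Section II treats random puncturing. Section III determines the joint weight spectrum of the regularly punctured ensemble. It is applied to lists and generalized weights in Section IV and to the minimum distance in Section V. Section VI concludes, and three technical proofs are given in the Appendix.

## II. List sizes for randomly punctured RMA codes

A message $u\in\mathbb F_2^K$ is repeated $q\ge2$ times to give $N=qK$ bits. These pass through $M$ stages, each consisting of an interleaver and an accumulator (prefix sums modulo two). The interleavers $\pi_1,\dots,\pi_M$ are independent and uniform. A pattern chosen independently of them retains the output positions $t_1<\dots<t_n$, which gives the codeword $z(u)$.

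The parameters $q$, $M$, and $R=K/n\in(0,1)$ are fixed while $K\to\infty$. "Almost all codes" means with probability $1-o(1)$. Entropies $H$ are in nats, and we define $\kappa$ and the GVB distance $\delta\in(0,1/2)$ by
$$\kappa=(1-R)\ln2=H(\delta).$$
Lists are counted as sets of messages, and $d_{\min}$ is the least weight of $z(u)$ over $u\neq0$. A *random linear code* is given by a uniformly random linear map $\mathbb F_2^K\to\mathbb F_2^n$.

RMA codes have parity checks of bounded weight (see [11]). We show that many of them survive random puncturing, and then use Gallager's observation [12] that such checks force a gap to capacity.

**Theorem 1.** *Fix $q$, $M$, and $\alpha>0$, and suppose that the pattern retains at least $\alpha N$ pairs of adjacent positions. There are $\rho<\delta$ and $c>0$ such that, for almost all codes, some ball of radius $\rho n$ contains the codewords of at least $e^{cn}$ messages. Moreover, there is $c_1=c_1(q,M,\alpha)>0$ such that almost all codes have $d_{\min}=0$ if $R>1-c_1$.*

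*Proof.* The repetition code has a parity-check matrix with $N-K$ independent rows and with row and column weights at most two. The inverse of an accumulator also has row and column weights at most two. The code entering $\pi_M$ therefore has $N-K$ nonzero checks, with row and column weights at most $2^M$. A greedy choice gives at least $(N-K)/4^M$ checks with disjoint supports.

Choose a set $I$ of at least $\alpha N/2$ indices $i$, all of the same parity, for which $i-1$ and $i$ are both retained. Input $i$ of the last accumulator is the sum of its outputs $i-1$ and $i$. Hence a check that $\pi_M$ maps into $I$ becomes a check of the punctured code. This happens with probability at least $(\alpha/2)^{2^M}-o(1)$, and two such events have covariance $O(1/N)$.

By Chebyshev's inequality, almost all codes thus have $m=\lceil c_1N\rceil$ disjoint checks of a common weight $w\in[2,2^{M+1}]$. Let $C_0$ be the code of dimension $n-m$ that they define. If $R>1-c_1$, then $K>n-m$, which proves the second claim.

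Consider $w$ independent Bernoulli$(\sigma)$ bits conditioned on even parity. Their mean increases continuously from $0$ to $1/2$ as $\sigma$ does. When the mean is $\rho'\le\delta$, the parameter $\sigma$ is bounded away from $1/2$, and the entropy is
$$-w[\rho'\ln\sigma+(1-\rho')\ln(1-\sigma)]+\ln\frac{1+(1-2\sigma)^w}{2}\ \ge\ wH(\rho')-\ln2+c_2 ,$$
where $c_2>0$ does not depend on $\rho'$. Use this law independently on each check, and Bernoulli$(\rho')$ bits elsewhere. For $\rho'<\delta$ close to $\delta$, this gives a law on $C_0$ with entropy at least $n\kappa-m\ln2+2cn$ for some $c>0$.

Fix $\rho\in(\rho',\delta)$. By the law of large numbers, $C_0$ has at least $2^{-m}e^{n\kappa+cn}$ words of weight at most $\rho n$. A ball of radius $\rho n$ with a uniform center in $C_0$ therefore contains, on average, the codewords of at least $2^K2^{-m}e^{n\kappa+cn}/2^{n-m}=e^{cn}$ messages. ∎

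A uniformly random pattern satisfies the hypothesis with $\alpha=1/(2q^2)$ with probability $1-o(1)$, whatever the rate. In particular, the assertion in [3] of linear distance growth at every punctured rate below one needs a restriction at rates very close to one.

## III. Ensemble average joint weight spectrum for regularly punctured RAA codes

From now on $M=2$. We assume that there is an integer $p\ge2$ such that
$$qR/2\le p<qR,\qquad pR\ge1000\ln p, \tag{1}$$
and that the pattern is *regular*, meaning that
$$t_j-t_{j-1}\ge p\quad(1\le j\le n,\ t_0=0),\qquad t_n<N. \tag{2}$$
An example is $t_j=\lfloor j(N-1)/n\rfloor$. Condition (1) can be met whenever $q$ exceeds a sufficiently large constant times $R^{-2}\ln(2/R)$. For $R=1/2$ one may take $p=20000$ and $q=40001$. Note that (1) implies $q>p>pR>9000$.

Let $x(u)$ be the output of the first accumulator. As in [13], we view the punctured second accumulator as summing its input over the segments $(t_{j-1},t_j]$ and then accumulating these sums. The last $p$ positions of segment $j$ are called *block $j$*.

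Consider a linearly independent tuple of $k\le\frac12\log_2N$ messages, and put $G=\mathbb F_2^k$. Reading the $k$ encodings in parallel gives three sequences over $G$:

- the message sequence, with type (empirical distribution) $\nu$;
- the output $X_1,\dots,X_N$ of the first accumulator, with type $\mu$;
- the codeword sequence $Z_1,\dots,Z_n$, with type $\tau$, which we call the *type of the tuple*.

Let $A_{\mu,\tau}$ be the number of independent tuples with given $\mu$ and $\tau$. Write $\chi_c(\xi)=(-1)^{c\cdot\xi}$, $\hat\mu(c)=E_\mu\chi_c$, and
$$D(\mu)=k\ln2-H(\mu),\qquad r(\tau)=H(\tau)-k\kappa,\qquad m(\tau)=|T_\tau|\,2^{-k(n-K)},$$
where $T_\tau$ is the set of sequences of type $\tau$. A random linear code has, on average, $(1+o(1))m(\tau)$ tuples of type $\tau$.

We use three standard facts, with $Q=(N+1)^{2^k}=e^{O(\sqrt N\ln N)}$. There are at most $Q$ types. A type class satisfies $e^{NH(\mu)}/Q\le|T_\mu|\le e^{NH(\mu)}$. Finally, the mean of a nonnegative function on $T_\mu$ is at most $Q$ times its mean under independent $\mu$-distributed entries.

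For a subspace $W\subseteq\mathbb F_2^k$ and $Z\sim\tau$, let $r_W(\tau)=H((c\cdot Z)_{c\in W})-\kappa\dim W$. Both $D(\mu)$ and $r(\tau)$ depend only on the span $V$ of the tuple, so we also denote them by $D(V)$ and $r(V)$. The numbers $r_W(\tau)$ are then the values of $r$ on the subspaces of $V$. The basic entropy inequalities give
$$r(V+V')\le r(V)+r(V')-r(V\cap V'), \tag{3}$$
$$D(V')\le D(V)\le D(V')+(\dim V-\dim V')\ln2\qquad(V'\subseteq V). \tag{4}$$

We first discard atypical interleavers. The *bias* of a binary word is one minus twice its relative weight. For $x\in\mathbb F_2^N$ put $g=1-\mathrm{bias}(x)^2$ and $x_0=0$. We call $x$ *smooth* if $g\ge N^{-1/4}$ and $x_i\ne x_{i-1}$ for at most $e^{-q/10}g^3N$ indices $i$. For $S\subseteq\{1,\dots,N\}$, let $\mathrm{runs}(S)$ be its number of maximal intervals. Let $b(S)$ be the number of blocks into which $\pi_2$ sends more than $p/2$ elements of $S$.

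**Lemma 1.** *(a) With probability $1-o(1)$ over $\pi_1$, the word $x(u)$ is smooth for every $u\ne0$ that is a sum of at most $q$ messages $u'$ with $|\mathrm{bias}(x(u'))|\ge1/2$.*

*(b) With probability $1-e^{-\Omega(\sqrt N)}$ over $\pi_2$, the punctured second stage maps every smooth word to a word with absolute bias at most $e^{-q/40}$, and every $S$ with $|S|\le N/100$ satisfies*
$$b(S)\le\frac{10\ln p}{p}\,\mathrm{runs}(S)+\frac{|S|}{p^2}+\sqrt N. \tag{5}$$

The proof is in Appendix A. We denote the two events by $\mathcal E_1$ and $\mathcal E_2$, and their intersection by $\mathcal E$.

Next we estimate the effect of one block, with constants that do not depend on $k$. Fix $\mu$ with $D(\mu)\le p/2000$, and set
$$f=2^k\mu,\qquad a=p/10,\qquad \ell=(\ln f-a)_+,\qquad h=\mu\{\ln f>a\}.$$
Since $D(\mu)$ is the uniform average of the nonnegative function $f\ln f-f+1$, it is at least $E_\mu[(\ln f-1)\mathbf 1_{\ln f>a}]$. Hence
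$$h\le\frac{D(\mu)}{a-1}\le\frac1{100},\qquad E_\mu\ell\le D(\mu). \tag{6}$$
A symbol is *heavy* if $\ln f>2a$, and a block is *heavy* if more than $p/2$ of its entries are heavy. The *weight* $\omega$ of a heavy block is the reciprocal of the smallest value of $f$ among its heavy entries. Other blocks have $\omega=1$. Let $W_0$ be the span of $\{c:|\hat\mu(c)|\ge1/2\}$.

**Lemma 2.** *Let $\varphi\ge0$ have mean one on every coset of $W_0^\perp$. For a block of independent entries $\xi_1,\dots,\xi_p$ with law $\mu$, and any $\xi_0\in G$,*
$$E[\omega\,\varphi(\xi_0+\xi_1+\dots+\xi_p)]\le1+e^{-p/10}D(\mu).$$

The proof is in Appendix B. We can now show that any deviation of $\mu$ from uniformity lowers the spectrum below that of a random linear code.

**Lemma 3.** *Uniformly for $k\le\frac12\log_2N$, $D(\mu)\le p/2000$, and all $\tau$,*
$$E[\mathbf 1_{\mathcal E}A_{\mu,\tau}]\le\exp\Big(n\,r(\tau)-\tfrac12KD(\mu)+O(\sqrt N\ln N)\Big).$$

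*Proof.* Write $D=D(\mu)$. In this proof, $\lesssim$ hides factors $e^{O(\sqrt N\ln N)}$.

*1) Biased directions.* Choose a basis of $W_0$ among the vectors with $|\hat\mu(c)|\ge1/2$. Each corresponding bit has entropy at most $\ln2-1/8$. Subadditivity gives $k_0:=\dim W_0\le8D\le q/250$, as in the entropy proof of Chang's inequality [14].

We may assume that $A_{\mu,\tau}>0$ for some interleavers in $\mathcal E$. Lemma 1 then gives $|\hat\tau(c)|\le e^{-q/40}$ for all nonzero $c\in W_0$. Let $D_0$ be the divergence from uniform of the image of $\tau$ in $G/W_0^\perp$. Bounding divergence by chi-square distance,
$$D_0\le(2^{k_0}-1)e^{-q/20}\le8e^{-q/25}D. \tag{7}$$
Put $\varphi(\xi)=|W_0^\perp|\,\tau(\xi)/\tau(\xi+W_0^\perp)$, with $\varphi=1$ on cosets of mass zero. Every sequence of type $\tau$ satisfies $\prod_j\varphi(Z_j)=e^{n(D(\tau)-D_0)}$.

*2) Second interleaver.* Fix a tuple and a $\pi_1$ for which $X$ has type $\mu$. Define
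$$\Theta=\sum_{i=2}^N\big(\ell(X_i)-\ell(X_{i-1})\big)_+,\qquad S_t=\{i:\ell(X_i)>t\}\quad(t\ge0).$$
The set $S_t$ is empty for $t\ge k$. By (6), $|S_t|\le N/100$ and $\int|S_t|\,dt\le ND$. Counting upward crossings of level $t$ gives $\int\mathrm{runs}(S_t)\,dt\le\Theta+k$.

Suppose block $j$ is heavy, and let $\ell_j>a$ be the least value of $\ell$ on its heavy entries. Then $-\ln\omega_j=\ell_j+a\le2\ell_j$, and the block is counted in $b(S_t)$ for all $t<\ell_j$. With $\beta=20(\ln p)/p$, inequality (5) shows that on $\mathcal E_2$
$$-\sum_j\ln\omega_j\le2\int_0^kb(S_t)\,dt\le\beta\Theta+\frac{2ND}{p^2}+O(\sqrt N\ln N).$$
Replace the interleaved sequence by independent entries and apply Lemma 2 block by block. This gives $E_{\pi_2}\prod_j\omega_j\varphi(Z_j)\le Q\exp(ne^{-p/10}D)$. By Markov's inequality,
$$\Pr\nolimits_{\pi_2}(Z\in T_\tau,\ \mathcal E_2)\lesssim\exp\Big(-nD(\tau)+nD_0+ne^{-p/10}D+\frac{2ND}{p^2}+\beta\Theta\Big). \tag{8}$$

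*3) First interleaver.* Fix a tuple with message type $\nu$. The increments of $X$ are uniform among the length-$N$ sequences of type $\nu$, and they are in bijection with $X$. Thus
$$\Pr(X\in T_\mu)\le Qe^{N(H(\mu)-H(\nu))}. \tag{9}$$
Define
$$\lambda(\xi)=\sum_{\xi':\,\ln f(\xi')>a}\nu(\xi+\xi')\,\frac{f(\xi')}{\max(f(\xi),e^a)}.$$
Since $\mu(\xi)f(\xi')/\max(f(\xi),e^a)\le\mu(\xi')$, we have $E_\mu\lambda\le h$.

If the increments are instead independent with law $\nu$, the conditional mean of $e^{(\ell(X_i)-\ell(X_{i-1}))_+}$ given the past is at most $1+\lambda(X_{i-1})$. In that case $\exp(\Theta-\sum_{i=1}^{N-1}\lambda(X_i))$ has mean at most one. On $T_\mu$ the subtracted sum is at most $Nh$. Returning to the interleaver, we obtain
$$E[\mathbf 1_{X\in T_\mu}e^\Theta]\le Qe^{Nh}. \tag{10}$$
Because $1-\beta\ge1/q$, Hölder's inequality with (9) and (10) yields
$$E[\mathbf 1_{X\in T_\mu}e^{\beta\Theta}]\le\Pr(X\in T_\mu)^{1/q}(Qe^{Nh})^\beta\lesssim e^{K(H(\mu)-H(\nu))+\beta Nh}. \tag{11}$$

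*4) Summation.* There are at most $e^{KH(\nu)}$ tuples of message type $\nu$. Combine (6), (7), (8), and (11), use $N\le2pn$, and sum over $\nu$. The result is
$$E[\mathbf 1_{\mathcal E}A_{\mu,\tau}]\lesssim\exp\big(KH(\mu)-nD(\tau)+\eta nD\big),$$
where, by (1),
$$\eta=8e^{-q/25}+e^{-p/10}+\frac4p+\frac{40\ln p}{p/10-1}\le\frac{500\ln p}p\le\frac R2.$$
The lemma follows because $KH(\mu)-nD(\tau)=n\,r(\tau)-KD$. ∎

Put $\gamma=N^{-1/3}$. We call a tuple *balanced* if it is independent and $D(\mu)\le\gamma$. For balanced tuples the spectrum can be found up to a factor $1+o(1)$.

**Lemma 4.** *For fixed $k$, uniformly in $\tau$,*
$$E\Big[\mathbf 1_{\mathcal E}\sum_{D(\mu)\le\gamma}A_{\mu,\tau}\Big]=(1+o(1))\,m(\tau). \tag{12}$$

The proof is in Appendix C. For fixed $k$ we have $m(\tau)=e^{nr(\tau)+O(\ln N)}$, so Lemma 3 also gives, uniformly in $\tau$,
$$E\Big[\mathbf 1_{\mathcal E}\sum_{\gamma<D(\mu)\le p/2000}A_{\mu,\tau}\Big]=o(m(\tau)). \tag{13}$$

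It remains to deal with the restriction on $D(\mu)$. Call a type $\tau$ *admissible* if, for every $j\le k$, the marginal of its first $j$ coordinates has $r\le3/4$. We will see that this covers the types relevant to lists and weights, however large $k$ is. For such types we recover the criterion proved for random linear codes in [8].

**Theorem 2.** *Assume (1) and (2).*

*(a) In almost all codes, every independent tuple of at most $\frac12\log_2N$ messages with an admissible type $\tau$ satisfies $r_W(\tau)\ge-\gamma$ for all $W$.*

*(b) Fix $k$ and $c>0$. For each $n$, let $\tau$ be an admissible type with $r_W(\tau)\ge c$ for all $W\ne0$. Then almost all codes contain an independent tuple of type $\tau$.*

*Proof.* (a) By Lemma 3 and a union bound over dimensions and types, almost all codes satisfy
$$D(V)\le p/2000\quad\Longrightarrow\quad r(V)\ge\tfrac R2D(V)-\gamma \tag{14}$$
for all $V$ of dimension at most $\frac12\log_2N$.

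Let $V_j$ be spanned by the first $j$ messages of an admissible tuple. We have $D(V_0)=0$. If $D(V_j)\le p/2000$, then (14) improves this to $D(V_j)\le1.6/R$. By (4), $D(V_{j+1})\le2.3/R<p/2000$. By induction and (4), every subspace of $V_k$ has $D\le p/2000$, and (14) gives the claim.

(b) Call a balanced tuple of type $\tau$, with span $V$, *clean* if $D(V+V')\le p/2000$ for the span $V'$ of every independent tuple of type $\tau$.

Suppose a balanced tuple is not clean, and add the messages of an offending tuple one at a time. By (4), some $V+V'_j$ has $p/2000-\ln2<D\le p/2000$, so that $RD/2>1.9$. By (3), this space has $r\le3/2$. Our tuple extends to a basis of it. Lemma 3 therefore bounds the expected number on $\mathcal E$ of balanced tuples that are not clean by $e^{-0.4n+o(n)}$. Since $m(\tau)\to\infty$, (12) shows that the number $Y$ of clean tuples satisfies $E[\mathbf 1_{\mathcal E}Y]=(1+o(1))m(\tau)$.

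To bound $E[\mathbf 1_{\mathcal E}Y^2]$, group pairs of clean tuples by the linear relations among their $2k$ messages. There are boundedly many groups. In each group, apply (12) and (13) to a basis of $V+V'$ selected from the pair.

The group with $V\cap V'=0$ contributes at most $(1+o(1))m(\tau)^2$. In any other group, $V\cap V'$ corresponds to a subspace $W\neq0$ in the coordinates of the second tuple. The first codeword sequence then determines the $W$-part of the second. This leaves at most $Q|T_\tau|^2e^{-n(r_W(\tau)+\kappa\dim W)}$ pairs of sequences. Since $\dim(V+V')=2k-\dim W$, the contribution is $O(Qe^{-nr_W(\tau)})m(\tau)^2=o(m(\tau)^2)$.

The Cauchy-Schwarz inequality now gives $\Pr(Y>0)\to1$. ∎

Lemma 3, (12), and (13) hold for random linear codes if $\mathcal E$ is taken to be the sure event and $D(V)$ is taken to be zero. Hence Theorem 2, and everything derived below, applies to both ensembles.

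## IV. List decoding radii and generalized weights

Let $\rho_L$ be the least relative radius of a ball containing the codewords of $L$ distinct messages. Let $d_k$ be the $k$th generalized Hamming weight, that is, the least support size of the image of a $k$-dimensional message space.

Define
$$\rho_L^*=\min\ \max_{c\in\Lambda}\Pr(c\cdot Z\ne Y).$$
The minimum is over $k<L$, over $L$-element sets $\Lambda\subseteq\mathbb F_2^k$ containing zero and the unit vectors, and over laws of $(Z,Y)$ on $\mathbb F_2^k\times\mathbb F_2$ whose $Z$-marginal has $r_W\ge0$ for all $W$. This set is compact, and it contains the uniform laws.

Also let $\theta_k\in(0,1-2^{-k})$ be the solution of
$$\Phi_k(\theta):=H(\theta)+\theta\ln(2^k-1)=k\kappa.$$

**Theorem 3.** *Assume (1) and (2).*

*(a) For every fixed $L\ge2$ and $k\ge1$, we have $\rho_L\to\rho_L^*$ and $d_k/n\to\theta_k$ in probability. The limits are the same for random linear codes.*

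*(b) In almost all codes, if the codewords of $L\le\frac12\log_2N$ distinct messages have average relative distance $\rho$ from some word, then*
$$H(\rho)\ge(1-1/L)\kappa-N^{-1/3}.$$

*Proof.* (a) By translation we may assume that a list contains the zero message, and we select a basis of its span from it. Together with the center, this gives a set $\Lambda$ and a joint type of $(Z,Y)$. For any such law of radius $\rho\le1/2$, the first $j$ coordinates $Z^{(1)},\dots,Z^{(j)}$ have entropy at most
$$H(Y)+\sum_{i\le j}H(Z^{(i)}+Y)\le(j+1)H(\rho). \tag{15}$$
Since $\kappa<3/4$, the type is admissible whenever $\rho\le\delta+\eta_L$, for some $\eta_L>0$.

Averaging over centers shows that every encoder has $\rho_L\le\delta+o(1)$. Theorem 2(a) thus applies to an optimal list, and compactness gives $\rho_L\ge\rho_L^*-o(1)$ for almost all codes. In particular, $\rho_L^*\le\delta$.

Conversely, mix an optimal law with the uniform law, giving the latter a small weight $t$, and round to a type. The radius is at most $\rho_L^*+t+o(1)$, so the type is admissible. By concavity, $r_W\ge tR\ln2-o(1)$ for $W\ne0$. Theorem 2(b) supplies the codewords, and we choose the center to complete the joint type. Letting $t\to0$ proves the claim for $\rho_L$.

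The function $\Phi_k$ is concave and increases from $0$ to $k\ln2$ on $[0,1-2^{-k}]$, so $\theta_k<1-R$. A type with relative support $\theta=1-\tau(0)\le1-R$ is admissible, because any $j$ coordinates have entropy at most $\ln2+j\kappa$. Since $H(\tau)\le\Phi_k(\theta)$, Theorem 2(a) gives $d_k/n\ge\theta_k-o(1)$.

For the reverse inequality, take $\theta$ slightly above $\theta_k$ and spread this mass uniformly over $G\setminus\{0\}$. Then $r_W$ depends only on $\dim W$. By submodularity it is concave in the dimension. It vanishes at dimension $0$ and is positive at dimension $k$, so it is positive for all $W\neq0$. Theorem 2(b) applies after rounding.

(b) We put into entropy form the potential function argument used for random linear codes in [15]–[17]. Fix a center $y$ and a uniform coordinate $J$. For a set $\Lambda$ of messages, let $H_\Lambda$ be the joint entropy of the bits $z_J(u)+y_J$, $u\in\Lambda$, and write $H_u=H_{\{u\}}$. By concavity it suffices to show that
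$$\sum_{u\in\Lambda}(\kappa-H_u-\gamma)\le\kappa. \tag{16}$$
We may discard all messages with $H_u\ge\kappa$ and assume that some remain. Let $V_\Lambda$ be spanned by the differences of elements of $\Lambda$. As in (15), it has an admissible basis. By Theorem 2(a), all its subspaces have $r\ge-\gamma$.

Put $F(\Lambda)=H_\Lambda-\kappa(1+\dim V_\Lambda)$. If $|\Lambda|\ge2$, a linear functional splits $\Lambda$ into nonempty parts $\Lambda_0$ and $\Lambda_1$. With $U=V_{\Lambda_0}\cap V_{\Lambda_1}$, we have
$$\dim V_\Lambda=1+\dim V_{\Lambda_0}+\dim V_{\Lambda_1}-\dim U.$$
The bits of either part determine $(z_J(u))_{u\in U}$. Submodularity therefore gives
$$F(\Lambda)\le F(\Lambda_0)+F(\Lambda_1)-r(U)\le F(\Lambda_0)+F(\Lambda_1)+\gamma.$$
By induction, $F(\Lambda)\le\sum_u(H_u-\kappa)+(|\Lambda|-1)\gamma$. On the other hand, $F(\Lambda)\ge r(V_\Lambda)-\kappa\ge-\gamma-\kappa$. Together these give (16). ∎

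For fixed $\rho<1/2$ and $\epsilon=1-R-h_2(\rho)>0$, part (b) excludes every fixed $L$ with $L\epsilon>1-R$. The list size is thus at most $\lfloor h_2(\rho)/\epsilon\rfloor+1$, even for average radius. This is the bound proved for random linear codes in [17]. By part (a), any sharper determination of their limiting radii also applies to the RAA ensemble.

## V. Distribution of the minimum distance

Let $B_d$ be the Hamming ball of radius $d$ about zero, and put $\lambda_d=2^{K-n}|B_d|$. The following law is known for random linear codes [18].

**Theorem 4.** *Under (1) and (2),*
$$\sup_d\big|\Pr(d_{\min}>d)-e^{-\lambda_d}\big|\to0.$$

*Proof.* The ratios $\lambda_{d+1}/\lambda_d$ are bounded for $d/n$ near $\delta$. By monotonicity and passage to subsequences, it suffices to treat sequences $d=d(n)$ with $\lambda_d\to\lambda\in(0,\infty)$. Then $d/n\to\delta$.

Let $Y$ count the nonzero messages encoded into $B_d$. Among the $k$-tuples of distinct such messages, let $Y_k$ count the balanced ones, with $Y_0=1$. Let $Y'_k$ count those that are not balanced although their first $k-1$ messages are. Since prefixes of balanced tuples are balanced,
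$$(Y-k+1)Y_{k-1}=Y_k+Y'_k. \tag{17}$$
Summing (12) over types gives $E[\mathbf 1_{\mathcal E}Y_k]\to\lambda^k$.

We claim that $E[\mathbf 1_{\mathcal E}Y'_k]\to0$. An independent tuple counted by $Y'_k$ has $\gamma<D\le\gamma+\ln2$, so (13) applies. In a dependent one, the last message is a sum of $j\ge2$ earlier messages. The sum of $j$ independent uniform elements of $B_d$ has relative weight tending to $(1-(1-2\delta)^j)/2>\delta$ in probability. So only a fraction $o(1)$ of $B_d^{k-1}$ allows such a dependence, and (12) proves the claim.

It follows that $Y=Y_1+Y_1'$ is tight. By (17), for each fixed $k$, $Y_k$ equals the falling factorial $(Y)_k$ with probability $1-o(1)$. For $T>k$, (17) also gives
$$E[\mathbf 1_{\mathcal E}Y_k\mathbf 1_{Y>T}]\le\frac{\lambda^{k+1}+o(1)}{T-k},$$
while $Y_k\le T^k$ when $Y\le T$. Letting first $n$ and then $T$ tend to infinity, we find that every subsequential limit of $Y$ has factorial moments $\lambda^k$. Hence $Y$ converges to the Poisson law with mean $\lambda$, and $\Pr(Y=0)\to e^{-\lambda}$. ∎

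## VI. Concluding remarks

A random puncturing pattern retains adjacent outputs of the last accumulator, and these carry short parity checks that keep the code away from list decoding capacity. Under (1), a regular pattern gives an ensemble with two accumulators whose list decoding radii, generalized weights, and minimum distance distribution are asymptotically those of a random linear code.

Two questions remain open. The constant in (1) is far too large for practical use, and we do not know the smallest spacing for which Theorems 3 and 4 hold. We also do not know whether admissibility can be dropped from Theorem 2 with $p$ fixed. This would extend the comparison to all local properties in the sense of [8].

## Appendix

### A. Proof of Lemma 1

We use Hoeffding's theorem [19] that the mean of a convex function of a sample sum is no larger without replacement than with replacement.

(a) Let a message have weight $w\ge1$, and put $v=qw$. By [1], the probability that $x(u)$ has weight $d=\zeta N\geq 1$ is
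$$\frac{\binom{d-1}{\lceil v/2\rceil-1}\binom{N-d}{\lfloor v/2\rfloor}}{\binom Nv}\le\frac{\binom{d}{\lceil v/2\rceil}\binom{N-d}{\lfloor v/2\rfloor}}{\binom Nv}.$$
The weights $0$ and $N$ cannot occur. The right side is a hypergeometric probability. Comparing generating functions at $(1-\zeta)/\zeta$ bounds it by
$$2^v\zeta^{\lceil v/2\rceil}(1-\zeta)^{\lfloor v/2\rfloor}\le2g^{sw},\qquad g=4\zeta(1-\zeta),\quad s=\lfloor q/2\rfloor.$$
The expected number of nonzero messages with $g<N^{-1/4}$ is therefore at most $2N((1+N^{-s/4})^K-1)=o(1)$.

If $N^{-1/4}\le g\le3/4$ and $w>e^{-q/8}g^3K$, then
$$\binom Kwg^{sw}\le(e^{1+q/8}g^{s-3})^w\le e^{-w}.$$
Here $w=\Omega(N^{1/4})$, so the sum over all such $d$ and $w$ is $o(1)$.

Thus, with probability $1-o(1)$, every nonzero message has $g\ge N^{-1/4}$, and those with $g\le3/4$ have $w\le e^{-q/8}g^3K$. Since $x(u)$ has exactly $qw$ transitions, the latter messages give smooth words. If a sum of at most $q$ of them has $g>3/4$, its weight is at most $qe^{-q/8}(3/4)^3K\le e^{-q/10}g^3K$. It therefore also gives a smooth word.

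(b) Fix a weight $d$ with $g\ge N^{-1/4}$, and put $\sigma=e^{-q/40}$. First let the input bits of the second accumulator be independent Bernoulli$(d/N)$. The signs $s_j=(-1)^{z_j}$, with $s_0=1$, have conditional means $\vartheta_js_{j-1}$ given the past, where $|\vartheta_j|\le1-g$ because $p\ge2$.

Define $c_n=1$ and $c_j=1+\vartheta_{j+1}c_{j+1}$. Then $|c_j|\le1/g$, and
$$\sum_{j=1}^ns_j=\vartheta_1c_1+\sum_{j=1}^nc_j(s_j-\vartheta_js_{j-1}).$$
The first term is at most $N^{1/4}\le\sigma n/2$ in absolute value. The others are martingale differences with conditional ranges of length at most $2/g$. By the Azuma-Hoeffding inequality, the absolute bias exceeds $\sigma$ with probability at most $2e^{-\sigma^2g^2n/8}$. Conditioning on weight $d$ costs a polynomial factor.

Since $H(t)\le3t^{2/3}$, the number of smooth words of weight $d$ is at most
$$\exp(3e^{-q/15}g^2N)\le\exp(\sigma^2g^2n/16).$$
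A union bound, with $g^2\ge N^{-1/2}$, proves the first assertion.

Now suppose that $S$ violates (5), with $b(S)=b$. Put $y=b/N\le1/p$ and $A=10\ln p$. Then $b>\sqrt N$, $\mathrm{runs}(S)<pb/A$, and $|S|/N\le\min(1/100,p^2y)$. Counting interval endpoints, the number of such sets is at most
$$\Big(\frac{e(N+1)A}{2pb}\Big)^{2pb/A}\le y^{-0.2pb/\ln p}.$$
For each of them,
$$\Pr(b(S)\ge b)\le\binom nb2^{pb}(|S|/N)^{pb/2}\le y^{-b}(4|S|/N)^{pb/2}.$$
We have $4|S|/N\le y^{0.6/\ln p}$. Indeed, for $y\ge p^{-5}$ the right side is at least $e^{-3}>1/25$, and for $y<p^{-5}$ we have $4p^2y\le y^{1/3}$. The total probability is thus at most
$$\sum_{b>\sqrt N}y^{b(0.1p/\ln p-1)}\le\sum_{b>\sqrt N}p^{-b}=e^{-\Omega(\sqrt N)}.\qquad∎$$

### B. Proof of Lemma 2

Let $\mu'$ be $\mu$ conditioned on the non-heavy symbols. By (6), $|\hat\mu'(c)|\le0.52$ for $c\notin W_0$. The function $f\ln f-f+1$ is at least $(f-1)^2/(2e^{2a})$ on non-heavy symbols and at least one on heavy symbols. Parseval's identity then gives
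$$\sum_{c\ne0}\hat\mu'(c)^2\le0.99^{-2}\,2^{-k}\sum_{\xi}\big(f(\xi)\mathbf 1_{\xi\text{ not heavy}}-1\big)^2\le3e^{2a}D(\mu).$$
In the expansion $\varphi=\sum_c\hat\varphi(c)\chi_c$ we have $\hat\varphi(0)=1$, $|\hat\varphi|\le1$, and $\hat\varphi=0$ on $W_0\setminus\{0\}$.

Condition on the positions and values of the heavy entries. If the block is not heavy, at least $p/2$ independent entries with law $\mu'$ remain. The conditional mean of $\varphi$ is then at most
$$1+3e^{p/5}(0.52)^{p/2-2}D(\mu)\le1+12e^{-p/8}D(\mu).$$

For a heavy block, $\omega\le\sum_i\mathbf 1_{F_i}/f(\xi_i)$, where $F_i$ is the event that more than $p/2-1$ of the entries other than $\xi_i$ are heavy. For every $\xi\in G$,
$$E[\varphi(\xi+\xi_i)/f(\xi_i)]\le2^{-k}\sum_{\xi'}\varphi(\xi')=1.$$
Since $F_i$ is independent of $\xi_i$, heavy blocks contribute at most $p2^ph^{p/2-1}\le10^4p\,5^{-p}D(\mu)$. For $p>9000$ the two error terms sum to at most $e^{-p/10}D(\mu)$. ∎

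### C. Proof of Lemma 4

We first show that, for any fixed sequence $X$ with $D(\mu)\le\gamma$,
$$\Pr\nolimits_{\pi_2}(Z=z)=(1+o(1))|G|^{-n}\quad\text{uniformly in }X\text{ and }z\in G^n. \tag{18}$$
The sequence $Z$ is in bijection with the $n$ segment sums of the interleaved sequence $X'$. It suffices to show that the nontrivial Fourier coefficients of these sums have total absolute value $o(1)$.

Include $(t_n,N]$ as segment $n+1$; it is nonempty by (2). Each coefficient has the form $E\chi_s(X')$, where $s\in G^N$ is constant on segments, zero on the last segment, and not identically zero. Adding a constant to all entries of $s$ changes at most the sign of the coefficient, because $\sum_iX'_i$ is fixed. We may therefore sum instead over the nonconstant $s$ that are constant on segments and have zero as a most frequent symbol. Let $v\ge1$ be the number of nonzero entries of $s$.

*Case $v\le N^{0.7}$.* Take $v$ disjoint groups of $\lfloor N/v\rfloor$ positions. By exchangeability, the coefficient equals $E\prod_{i\le v}\bar\chi_i$, where $\bar\chi_i$ is the average over group $i$ of the character given by the $i$th nonzero entry of $s$. Pinsker's inequality gives $|\hat\mu(c)|\le\sqrt2N^{-1/6}$ for $c\neq0$.

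With independent entries, the $\bar\chi_i$ are independent and $E|\bar\chi_i|\le N^{-1/7}$. The coefficient is thus at most $QN^{-v/7}$ in absolute value, which is at most $N^{-v/8}$ once $v$ exceeds a constant depending on $k$. For the remaining bounded values of $v$, Hoeffding's theorem gives $\|\bar\chi_i\|_v=O(N^{-1/6})$, and Hölder's inequality again gives the bound $N^{-v/8}$.

At most $v/p$ of the first $n$ segments are nonzero, so there are at most $2^kN^{2v/p}$ choices of $s$. The sum over this case is $o(1)$.

*Case $v>N^{0.7}$.* The coefficient depends only on the type $\psi$ of $s$. By Parseval's identity, its square is at most
$$\frac{|G|^N}{|T_\mu||T_\psi|}\le Q^2e^{N^{2/3}-NH(\psi)}.$$
Let $s^{(j)}$ be the value of $s$ on segment $j$. The first $n$ segments have length at least $p$, so $\prod_{j\le n}\psi(s^{(j)})\ge e^{-NH(\psi)/p}$. Hence at most $2^ke^{NH(\psi)/p}$ of our sequences have type $\psi$. Since $NH(\psi)\ge-N\ln(1-v/N)\ge v>N^{0.7}$, this case also contributes $o(1)$. This proves (18), and with it the upper bound in (12).

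For the lower bound, choose the $k$ messages uniformly at random. Let $F$ be the event that they are independent and $D(\nu)\le N^{-0.9}$. Since $E\,D(\nu)\le2^k/K$, we have $\Pr(F)\to1$. Given the messages, the increments of $X$ are uniform on a type class. Consequently, for every $x\in G^N$,
$$\Pr(F,\ X=x)\le Qe^{N^{0.1}}|G|^{-N}. \tag{19}$$
In particular, $\Pr(F,\ D(\mu)>\gamma)\le Q^2e^{N^{0.1}-N^{2/3}}\to0$. The events $F$, $\mathcal E_1$, and $\{D(\mu)\le\gamma\}$ do not involve $\pi_2$, so (18) gives
$$\Pr(F,\ \mathcal E_1,\ D(\mu)\le\gamma,\ Z\in T_\tau)=(1+o(1))|T_\tau||G|^{-n}.$$
For each $\pi_2$, the map $X\mapsto Z$ is linear and onto. By (19) and Lemma 1(b),
$$\Pr(F,\ \mathcal E_2^c,\ Z\in T_\tau)\le Qe^{N^{0.1}-\Omega(\sqrt N)}|T_\tau||G|^{-n}.$$
Subtracting and multiplying by $2^{kK}$ completes the proof. ∎
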